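# AN ASYMPTOTICALLY SHARP IDENTIFIABILITY THRESHOLD FOR ADDITIVE INDEX MODELS WITH GENERIC INDICES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yuan (2011) established identifiability of the additive index model for linearly independent projection indices, which limits the number $M$ of terms to the number $p$ of predictors. We raise this limit to order $p^2$. For $p\ge30$ and almost every choice of $M\le(p-30)^2/6$ indices, the model is identifiable for all continuous ridge functions of which none is affine and at most one is quadratic. That is, every representation with at most $M$ terms has the same indices and, up to affine terms, the same ridge functions. The exceptional set of indices does not depend on the ridge functions. The constant $1/6$ is optimal, since the statement fails for almost every choice of indices when $M>(p+1)(p+2)/6$. When cubic ridge functions are also excluded, we give a necessary and sufficient condition on the indices in every dimension. It holds for almost every choice of $M\le p(p-1)/2$ indices.

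*Key words and phrases:* Additive index model, identifiability, Kneser's theorem, projection pursuit regression, symmetric tensor decomposition.

## 1. Introduction

The additive index model, which underlies projection pursuit regression (Friedman and Stuetzle (1981)), describes the regression function of a response on $\mathbf x\in\mathbf R^p$ by

$$f(\mathbf x)=\mu+\theta'\mathbf x+h_1(\alpha_1'\mathbf x)+\cdots+h_M(\alpha_M'\mathbf x).\tag{1.1}$$

The projection indices $\alpha_j$ are distinct unit vectors, each with a positive first nonzero entry, and the ridge functions $h_j$ are continuous. We write $A=(\alpha_1,\ldots,\alpha_M)$ and keep the linear term separate from the others.

Yuan (2011) proved that the model is identifiable if $A$ has full column rank, at most one ridge function is quadratic, and the linear term is suitably normalized. The rank condition forces $M\le p$, whereas the approximation power of (1.1) comes from using many terms (Diaconis and Shahshahani (1984)). This raises the question of how many indices a condition on $A$ can accommodate if the ridge functions are left as free as in Yuan's theorem.

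The difficulty lies in polynomial ridge functions, because the index of a nonpolynomial term is always identified (Diaconis and Shahshahani (1984); Buhmann and Pinkus (1999)). Taking $h_j(u)=c_ju^3$ shows that the tensor $\sum_jc_j\alpha_j^{\otimes3}$ must have a unique decomposition for *every* choice of nonzero weights. The theorem of Kruskal (1977) guarantees this for indices in general position when $M\le(3p-2)/2$. For third-order tensors, later criteria such as those of Lovitz and Petrov (2023) and, in the nonsymmetric case, Kothari, Moitra and Wein (2025) also cover only $O(p)$ terms.

Uniqueness is known for about $p^2/6$ terms if the coefficients, as well as the indices, are generic. See Chiantini, Ottaviani and Vannieuwenhoven (2017), and Comon, Qi and Usevich (2017) for generic polynomial ridge functions. These results leave an exceptional set of coefficients for each $A$, and exceptions do occur. Angelini and Chiantini (2020), who determined the sharp range for forms in three variables, showed that the span of the eighth powers of 14 general linear forms contains both identifiable and unidentifiable forms.

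We show that, for almost every $A$, there are no exceptional ridge functions as long as $p\ge30$ and $M\le(p-30)^2/6$, provided none is affine and at most one is quadratic. This range is optimal up to $O(p)$ terms. To our knowledge, no range growing faster than linearly in $p$ was previously known, even for pure cubes with arbitrary weights.

Section 2 states the results and examines their sharpness. Section 3 gives an application to restricted models and moment methods, and Section 4 contains the proofs.

## 2. Identifiability

Let (1.1) hold on a nonempty connected open set $\Omega\subset\mathbf R^p$. Each $h_j$ is considered on the interval $\alpha_j'\Omega$, and a nonpolynomial function is said to have infinite degree. Suppose that also

$$f(\mathbf x)=\nu+\eta'\mathbf x+g_1(\beta_1'\mathbf x)+\cdots+g_L(\beta_L'\mathbf x),\qquad \mathbf x\in\Omega,\quad L\le M,\tag{2.1}$$

with continuous $g_i$ and distinct normalized $\beta_i$. Nothing else is assumed about (2.1). We call (1.1) *identifiable* if every such representation satisfies

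(a) $L=M$ and, after relabeling, $\beta_j=\alpha_j$ for all $j$;

(b) $g_j-h_j$ is affine for all $j$.

The affine terms in (b) are unavoidable when $M>p$, and are removed by requiring each ridge function to vanish at two prescribed points. Any two identifiable representations of $f$ agree, since the longer one can be taken as (1.1).

We call $A$ *generic* if the $M(p-1)$ ratios $\alpha_{ji}/\alpha_{j1}$, $i\ge2$, are defined and algebraically independent over $\mathbf Q$. Almost every $A$ is generic. Throughout, $N=p(p+1)(p+2)/6$ denotes the dimension of the space of cubic forms in $p$ variables.

**Theorem 1.** *Let $p\ge30$, and assume that*

(I) *no ridge function is affine;*

(II) *at most one ridge function is quadratic;*

(III) *$A$ is generic and $M\le(p-30)^2/6$.*

*Then (1.1) is identifiable. More generally,* (III) *can be replaced by*

(III′) *$A$ is generic, $M\le p(p-1)/2$, and at most $(p-30)^2/6$ of the ridge functions are polynomials.*

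For $p=100$, Assumption (III) allows 816 terms, compared with 100 under linear independence and 149 under Kruskal's condition for pure cubes. The bound in (III) exceeds $p$ once $p\ge47$. The constant 30 has not been optimized.

Assumption (I) only says that linear terms have been collected in $\theta'\mathbf x$, and Yuan (2011) showed that (II) is necessary. The next result concerns (III).

**Proposition 1.** *Let $A$ be generic, $0\le k\le M$, and $M+k(p-1)>N$. Take $h_j(u)=u^3$ for $j\le k$ and $h_j(u)=e^u$ for $j>k$. Then (1.1) is not identifiable, even if quadratic differences are permitted in* (b).

**Proof.** Consider the map from $\mathbf R^{kp+M-k}$ to the cubic forms given by

$$\Phi(b_1,\ldots,b_k,c_{k+1},\ldots,c_M)=\sum_{j\le k}(b_j'\mathbf x)^3+\sum_{j>k}c_j(\alpha_j'\mathbf x)^3.$$

The minors of its Jacobian are polynomials with rational coefficients, homogeneous in each of $b_1,\ldots,b_k,\alpha_{k+1},\ldots,\alpha_M$. Since $A$ is generic, the rank is maximal at $(\alpha_1,\ldots,\alpha_k,0)$, and hence constant nearby. This rank is at most $N<kp+M-k$. By the constant rank theorem, $\Phi$ takes the same value at other points arbitrarily close to this one. At such a point,

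$$\sum_jh_j(\alpha_j'\mathbf x)=\sum_{j\le k}(b_j'\mathbf x)^3+\sum_{j>k}\{e^{\alpha_j'\mathbf x}+c_j(\alpha_j'\mathbf x)^3\},$$

and either an index or a cubic coefficient has changed. ∎

With $k=M$, Proposition 1 shows that the conclusion of Theorem 1 fails when $M>(p+1)(p+2)/6$. Thus the largest $M$ for which (I) and (II) ensure identifiability for almost every $A$ is $p^2/6+O(p)$.

Without cubic ridge functions, the admissible index matrices can be described exactly in every dimension. Consider the condition

(Q) the matrices $\alpha_j\alpha_j'$ are linearly independent, and every real rank-one matrix in their span is a multiple of one of them.

**Theorem 2.** *Let $p\ge2$.*

(i) *For a given $A$, the model is identifiable for all ridge functions that satisfy* (I) *and* (II) *and include no polynomial of degree three, if and only if* (Q) *holds.*

(ii) *Condition* (Q) *holds if $A$ is generic and $M\le p(p-1)/2$.*

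(iii) *If $A$ has full column rank, then* (I) *and* (II) *imply identifiability.*

The rank-one requirement in (Q) is the criterion of Wang and Seigal (2024) for independent component analysis with one Gaussian source. Part (i) extends it to regression, where polynomial terms of higher degree can occur. Part (ii) is known, and Wang and Seigal also show that the requirement fails generically when $M\ge p(p-1)/2+2$. Part (iii) comes from the same proof. With the side conditions $h_j(0)=0$ and $\theta'\alpha_j=0$, it recovers Yuan's theorem in the present setting.

If the model contains an unrestricted quadratic form, the other terms remain identifiable in a range that allows $M$ of order $p^3$.

**Theorem 3.** *Let $p\ge30$ and let $A$ be generic. Suppose that every $h_j$ has degree at least three, and that $k$ of them are polynomials, where*

$$k\le(p-30)^2/6,\qquad M+kp<N.$$

*If $L\le M$ and $\sum_{j\le M}h_j(\alpha_j'\mathbf x)-\sum_{i\le L}g_i(\beta_i'\mathbf x)$ is a polynomial of degree at most two on $\Omega$, then* (a) *holds and each $g_j-h_j$ has degree at most two.*

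By Proposition 1, this conclusion can fail as soon as $M+kp>N+k$.

## 3. Application

One often wishes to know whether (1.1) can be simplified, for example by using a common ridge function for all terms. Among polynomial models, such a restriction defines a null set of parameters, about which a theorem for generic coefficients says nothing. Theorem 1 has no such gap. Under its assumptions, every representation of $f$ with at most $M$ terms has the same ridge functions up to affine terms. The restriction can therefore be checked on any one of these representations.

The choice $h_j(u)=c_ju^3$ gives a consequence for moment methods.

**Corollary 1.** *Let $p\ge30$, let $A$ be generic, and let $M\le(p-30)^2/6$. For all nonzero real $c_1,\ldots,c_M$, the tensor $\sum_jc_j\alpha_j^{\otimes3}$ has no other decomposition into at most $M$ real symmetric rank-one terms.*

For example, let $\mathbf x=A\mathbf s+\epsilon$, where the sources $s_j$ are independent with finite nonzero third cumulants $c_j$, and $\epsilon$ is independent Gaussian noise with unknown covariance. The third cumulant of $\mathbf x$ is the tensor in Corollary 1. For $A$ as in the corollary, it determines $A$ among models with at most $M$ sources, whatever the values of the $c_j$. This includes identically distributed sources. These are statements about population quantities, and we make no claim about estimation rates.

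## 4. Proof

The main step is Proposition 2 below, which limits the linear relations between cubes of generic vectors and cubes of arbitrary vectors. Differentiating such a relation, as in Terracini's lemma, shows that the corresponding squares satisfy many relations. Two further differentiations show that coordinatewise products of these relations span a space too small to be compatible with Kneser's theorem.

### 4.1. Auxiliary lemmas

Identify $V=\mathbf C^p$ with the linear forms in $x_1,\ldots,x_p$, and let $S^dV$ be the space of forms of degree $d$. A product of subspaces means the span of the products of their elements. For a subspace $G\subset V$, the kernel of $S^dV\to S^d(V/G)$ is $G\,S^{d-1}V$.

Vectors $a_1,\ldots,a_m\in V$ are *generic over* a subfield $F\subset\mathbf C$ if their coordinate ratios are algebraically independent over $F$. When no field is named, $F=\mathbf Q$. We use three standard facts.

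(G1) If the $a_j$ are generic over $F$ and $G$ is a proper subspace defined over $F$, their images in $V/G$ are generic.

(G2) Any $p$ or fewer generic vectors are linearly independent. The squares of $m$ generic vectors are linearly independent if $m\le p(p+1)/2$.

(G3) A derivation of $\mathbf C$ is an additive map $\partial:\mathbf C\to\mathbf C$ satisfying the product rule. The derivations that vanish on $F$ form a complex vector space, and their values on numbers algebraically independent over $F$ can be prescribed arbitrarily (Lang (2002, Chap. VIII)).

We apply derivations to forms coefficient by coefficient. By (G3), for generic $a_j$ the classes of $\partial a_j$ in $V/\mathbf Ca_j$ can be prescribed simultaneously and arbitrarily.

The first three lemmas are known. For the first, see Diaconis and Shahshahani (1984) and Buhmann and Pinkus (1999).

**Lemma 1.** *Let $z_1,\ldots,z_n\in\mathbf R^p$ be nonzero and pairwise nonproportional. If the $\phi_i$ are continuous and $\sum_i\phi_i(z_i'\mathbf x)$ is a polynomial on $\Omega$, then each $\phi_i$ is a polynomial on $z_i'\Omega$.*

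**Proof.** For each $i>1$, differentiate in the sense of distributions along a vector orthogonal to $z_i$ but not to $z_1$. Then differentiate along $z_1$ until the polynomial disappears. The result is that a derivative of $\phi_1$ vanishes on the interval $z_1'\Omega$. The other terms are treated in the same way. ∎

**Lemma 2** (Alexander and Hirschowitz (1995)). *If $p\ne5$ and $a_1,\ldots,a_m$ are generic, then $\dim\sum_ja_j^2V=\min(mp,N)$.*

**Lemma 3** (Kneser's theorem for codes; Mirandola and Zémor (2015, Lemma 2.7 and Theorem 3.3)). *Let $Z$ be a finite set and $K\subset\mathbf C^Z$ a nonzero subspace. Let $P$ be the span of the coordinatewise products of pairs of elements of $K$. The algebra $\{\xi:\xi P\subset P\}$ is spanned by the indicators of the blocks of a partition of $Z$. If there are $n$ blocks, then $\dim P\ge2\dim K-n$.*

The case $r=1$ of the next lemma is also known; see Wang and Seigal (2024).

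**Lemma 4.** *Let $a_1,\ldots,a_m$ be generic, $1\le r<p$, and $m\le\binom{p-r+1}2$. If $q=\sum_j\lambda_ja_j^2$ has rank at most $r$, then at most $r$ of the $\lambda_j$ are nonzero.*

**Proof.** Let $J=\{j:\lambda_j\ne0\}$. If $|J|\le p$, the rank of $q$ is $|J|$ and we are done. Suppose $|J|>p$. Write $q$ as a sum of at most $r$ squares of linear forms, and let $H$ be the span of these forms. Then $\partial q\in HV$ for every derivation. Since

$$\partial q=\sum_{j\in J}(\partial\lambda_j)a_j^2+2\sum_{j\in J}\lambda_ja_j\,\partial a_j,$$

(G3) gives $a_jV\subset HV+\operatorname{span}\{a_i^2:i\in J\}$ for each $j\in J$. These $a_j$ span $V$, so the images of their squares span $S^2(V/H)$. The images are linearly dependent because $q\in HV$. Hence $\binom{p-r+1}2\le m-1$, a contradiction. ∎

In Lemmas 5–7 we assume that $a_1,\ldots,a_m$ are generic and

$$p\ge47,\qquad m\le(p-30)(p-29)/6.\tag{4.1}$$

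These inequalities imply

$$m+p\le p(p-30)/6.\tag{4.2}$$

Put $U_A=\operatorname{span}\{a_j^2\}$ and $T_A=VU_A$, of dimensions $m$ and $mp$. For a subspace $U$ with $U_A\subset U\subset S^2V$, define

$$s(U)=\dim U-m,\qquad t(U)=\dim VU-mp.$$

**Lemma 5.** $t(U)\ge16\min\{s(U),\lfloor p^2/24\rfloor\}$.

**Proof.** We use successive restriction to generic hyperplanes, a standard device for Hilbert functions. By shrinking $U$, assume $s(U)\le p^2/24$. Since $p^2/24\le(p-30)(p-29)/3$ for $p\ge47$, we have $\dim U\le(p-30)(p-29)/2$.

Choose $u_1,\ldots,u_{31}\in V$ whose entries are algebraically independent over the field generated by the coefficients of the $a_j$ and of a basis of $U$. For $0\le i\le31$, let $V_i=V/\operatorname{span}(u_1,\ldots,u_i)$, and let $U_i$ be the image of $U$ in $S^2V_i$. The bound on $\dim U$ shows that $U_i\ne S^2V_i$ for $i\le29$. Put

$$s_i=\dim U_i-m,\qquad t_i=\dim V_iU_i-m(p-i).$$

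These numbers are nonnegative by (G1), (G2), Lemma 2 and (4.1). The kernel of the surjection $V_iU_i\to V_{i+1}U_{i+1}$ contains $u_{i+1}U_i$, which has dimension $m+s_i$. Therefore $t_i\ge t_{i+1}+s_i$, and

$$t(U)\ge s_0+\cdots+s_{30}.$$

We claim that the sequence $s_i$ is concave. Let $X_i(u)=\{v\in V_i:uv\in U_i\}$, so that $s_i-s_{i+1}=\dim X_i(u_{i+1})$. Fix $i\le29$. By genericity, $X_i(u_{i+2})$ has the same dimension as $X_i(u_{i+1})$. It is a proper subspace, since otherwise $uV_i\subset U_i$ for all $u$, which would give $U_i=S^2V_i$. It therefore does not contain the independent generic vector $u_{i+1}$, and so it maps injectively into $X_{i+1}(u_{i+2})$. Thus $s_i-s_{i+1}\le s_{i+1}-s_{i+2}$, as claimed.

Since $s_{31}\ge0$, concavity gives $s_i\ge(1-i/31)s_0$. Summing over $0\le i\le30$ yields $t(U)\ge16s_0$. ∎

The vector $e$ in the next lemma may depend on the $a_j$ in any way. What matters about the constant is that $8/45>1/6$.

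**Lemma 6.** *For every nonzero $e\in V$, $\dim(T_A+eS^2V)\ge mp+8p^2/45$.*

**Proof.** Write $\Theta=T_A+eS^2V$ and $\tau=\dim\Theta-mp$, and suppose $\tau<8p^2/45$. Scale each $a_j$ to have first entry one, and scale $e$ to have some entry equal to one. Let $F_0$ be the field generated by the entries of $e$. Order the $a_j$ so that a maximal subfamily generic over $F_0$ comes first.

Let $F_i$ be generated over $F_{i-1}$ by the entries of $a_i$, and write its transcendence degree over $F_{i-1}$ as $p-1-\delta_i$. By maximality, $\delta_i\ge1$ outside the initial subfamily. Since $F_0$ has transcendence degree at most $p-1$ over $\mathbf Q$, we have $\sum_i\delta_i\le p-1$. Define

$$E_i=\Big\{v\in V:a_i^2v\in eS^2V+\sum_{j<i}a_j^2V\Big\},\qquad w_i=\dim E_i-1.$$

As $e\in E_i$, we have $0\le w_i<p$. Lemma 2, applied in $V/\mathbf Ce$, gives $w_i=0$ on the initial subfamily. Adding the spaces $a_i^2V$ to $eS^2V$ one at a time shows that

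$$\sum_iw_i=\binom{p+1}2-m-\tau\ge\frac{7p^2}{45}.$$

The indices with $w_i\le p\delta_i/9$ contribute at most $p^2/9$ to this sum. Each remaining index has $1\le\delta_i\le8$ and $w_i>p/9$. Take all of the remaining indices, or $\lceil2p/5\rceil$ of them if there are more. This gives a set $J$ with

$$|J|\le\lceil2p/5\rceil,\qquad\sum_{i\in J}w_i\ge\frac{2p^2}{45},\qquad\delta_i\le8\quad(i\in J).$$

Let $i\in J$ and $v\in E_i$, so that $a_i^2v=eq+\sum_{j<i}a_j^2v_j$ for some $q$ and $v_j$. Applying a derivation that vanishes on $F_{i-1}$ gives $a_iv\,\partial a_i\in\Theta$. Also $a_i^2v\in\Theta$. The vectors $\partial a_i$ have first entry zero and, by (G3), span a space of dimension at least $p-1-\delta_i$. Hence

$$\dim\{(a_ivV+\Theta)/\Theta\}\le8.\tag{4.3}$$

We next count the products $a_iv$ modulo $U_A$. Let $G$ be the span of the $a_i$ with $i\in J$, let $U_J$ be the span of their squares, and let $W=\sum_{i\in J}a_iE_i\subset GV$. Since $\dim S^2(V/G)\ge0.18p^2-0.3p\ge m$, the other squares are independent modulo $GV$ by (G1) and (G2). Thus $U_A\cap GV=U_J$.

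Extend $\{a_i:i\in J\}$ to a basis of $V$, and order the monomials in this basis lexicographically. The leading monomials of elements of $W+U_J$ include the $a_i^2$, $i\in J$. For each $i\in J$, they also include at least $w_i$ products of $a_i$ with another basis vector. Each such product arises from at most two values of $i$. Therefore

$$\dim\{(W+U_A)/U_A\}=\dim\{(W+U_J)/U_J\}\ge\frac12\sum_{i\in J}w_i\ge\frac{p^2}{45}.$$

Choose $\sigma=\lceil p^2/45\rceil$ products $a_iv$, with $i\in J$ and $v\in E_i$, that are independent modulo $U_A$. Adjoin them to $U_A$ to obtain $U$. Lemma 5 and (4.3) give $16\sigma\le t(U)\le\tau+8\sigma$. So $\tau\ge8p^2/45$, a contradiction. ∎

**Lemma 7.** *If $t(U)\le p(p-30)/6$, then $s(U)\le t(U)/16$, and every subspace $G\subset V$ satisfies*

$$\dim\{(GV+U)/U\}\ge8\dim G.\tag{4.4}$$

**Proof.** The first claim follows from Lemma 5, because $16\lfloor p^2/24\rfloor>p^2/6$. In particular, $s=s(U)\le p(p-30)/96$. Let $n=\dim G\ge1$, and note that $\dim GV=np-n(n-1)/2$.

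Suppose $n\le p/56$. Take a nonzero $e\in G$, and let $r$ be the codimension of $H=\{v:ev\in U\}$ in $V$. The space $eHV$ lies in $VU$ and has codimension $r(r+1)/2$ in $eS^2V$. Lemma 6 gives $8p^2/45\le t(U)+r(r+1)/2$, so $r(r+1)\ge p^2/45+10p$. Hence $r>p/7\ge8n$, and the left side of (4.4) is at least $r$.

Suppose $p/56<n\le p/5$. Elements of $GV$ have rank at most $2n$, and $\binom{p-2n+1}2\ge0.18p^2\ge m$. By Lemma 4, every element of $GV\cap U_A$ involves at most $2n$ of the $a_j^2$, so this space has dimension at most $2n$. Thus $\dim(GV\cap U)\le2n+s$. Now (4.4) follows from

$$\dim GV-10n\ge n(0.9p-10)\ge0.9\,p(p-30)/56\ge s.$$

Finally, suppose $n>p/5$. The expression $np-n(n-1)/2-8n$ is concave in $n$. Its values at $p/5$ and $p$ are $0.18p^2-1.5p$ and $p(p-15)/2$. Both exceed $17p(p-30)/96$, which is at least $m+s=\dim U$. This proves (4.4). ∎

### 4.2. Relations among cubes

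**Proposition 2.** *Let $p\ge30$. Let $Z=\{a_1,\ldots,a_m,b_1,\ldots,b_l\}\subset V$ consist of nonzero, pairwise nonproportional vectors, with $a_1,\ldots,a_m$ generic. Assume*

$$l\le m+1,\qquad l\le(p-30)^2/6,\qquad m+lp<N.$$

*If $\sum_{z\in Z}c_zz^3=0$ with every $c_z\ne0$, then $m\le p$.*

**Proof.** Suppose $m>p$. Rescale the vectors so that $\sum_zz^3=0$, and let $U=\operatorname{span}\{z^2:z\in Z\}$.

*Step 1: the first differentiation.* Define the complex vector spaces

$$R=\Big\{(v_z)\in V^Z:\sum_zz^2v_z=0\Big\},\qquad R_0=\{(\partial z)_{z\in Z}:\partial\text{ a derivation of }\mathbf C\}.$$

Differentiating the cubic relation shows that $R_0\subset R$. By (G3), $R_0$ maps onto $\bigoplus_jV/\mathbf Ca_j$. Consequently,

$$\sum_ja_j^2V\subset\operatorname{span}\{a_j^3\}+\sum_ib_i^2V.$$

Lemma 2 gives $\min(mp,N)\le m+lp<N$, and so

$$m\le\frac{lp}{p-1}\le\frac{(p-30)(p-29)}6.$$

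Together with $m>p\ge30$, this forces $p\ge47$. Thus (4.1) holds.

Write $s=s(U)$, $t=t(U)$ and $\rho=\dim R-\dim R_0$. We have $\dim R=(m+l)p-\dim VU=lp-t$ and $\dim R_0\ge m(p-1)$. Hence

$$t+\rho\le m+(l-m)p\le m+p.\tag{4.5}$$

By (4.2), Lemma 7 applies to $U$. In particular, $s\le t/16$.

*Step 2: the second differentiation.* Let

$$K=\Big\{\lambda\in\mathbf C^Z:\sum_z\lambda_zz^2=0\Big\},$$

which has dimension $l-s$. Define a symmetric bilinear map $\Gamma:K\times K\to V$ and its radical by

$$\Gamma(\lambda,\xi)=\sum_z\lambda_z\xi_z\,z,\qquad K_0=\{\xi\in K:\Gamma(\lambda,\xi)=0\text{ for all }\lambda\in K\}.$$

Let $\kappa_0$ be the codimension of $K_0$ in $K$. For each linear functional $\ell$ on $V$, the vector $(\ell(z))_z$ lies in $K_0$. Indeed, the directional derivative corresponding to $\ell$ turns $\sum z^3=0$ into $\sum\ell(z)z^2=0$, and turns $\sum\lambda_zz^2=0$ into $\sum\lambda_z\ell(z)z=0$.

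Identify $K\otimes V$ with a subspace of $R$ through $\xi\otimes v\mapsto(\xi_zv)_z$. Then $R_1=R_0\cap(K\otimes V)$ has codimension at most $\rho$ in $K\otimes V$. An element of $R_1$ has the form

$$(\partial z)_z=\sum_{i=1}^p\xi^i\otimes x_i,\qquad\xi^i\in K.\tag{4.6}$$

Applying this derivation to the relation defined by $\lambda\in K$ gives

$$\sum_z(\partial\lambda_z)z^2=-2\sum_i\Gamma(\lambda,\xi^i)\,x_i.\tag{4.7}$$

The left side is in $U$. So the linear map $\omega_\lambda:K\otimes V\to S^2V/U$ given by $\xi\otimes v\mapsto\Gamma(\lambda,\xi)v$ vanishes on $R_1$.

Take a basis $\lambda^1,\lambda^2,\ldots$ of $K$. Put $K^{(0)}=K$ and

$$K^{(j)}=\{\xi\in K^{(j-1)}:\Gamma(\lambda^j,\xi)=0\},\qquad G_j=\Gamma(\lambda^j,K^{(j-1)}).$$

Then $\sum_j\dim G_j=\kappa_0$. The maps $\omega_{\lambda^i}$ with $i<j$ vanish on $K^{(j-1)}\otimes V$. On that space, $\omega_{\lambda^j}$ has image $(G_jV+U)/U$, of dimension at least $8\dim G_j$ by Lemma 7. The common kernel of all the $\omega_{\lambda^j}$ therefore has codimension at least $8\kappa_0$. It contains $R_1$, so

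$$\kappa_0\le\rho/8.\tag{4.8}$$

*Step 3: the third differentiation.* Let $P\subset\mathbf C^Z$ be the span of the coordinatewise products of pairs of elements of $K_0$. Put $K_1=K\cap P^\perp$, where orthogonality refers to the standard bilinear pairing, and let $\kappa_1$ be the codimension of $K_1$ in $K$.

Take $\partial$ as in (4.6), and let $\lambda,\tilde\lambda\in K_0$. By (4.7), $\partial\lambda$ and $\partial\tilde\lambda$ lie in $K$. Differentiating $\Gamma(\lambda,\tilde\lambda)=0$ gives

$$\Gamma(\partial\lambda,\tilde\lambda)+\Gamma(\lambda,\partial\tilde\lambda)+\sum_i\Big(\sum_z\lambda_z\tilde\lambda_z\xi_z^i\Big)x_i=0.$$

The first two terms vanish by the definition of $K_0$. Hence every $\xi^i$ lies in $K_1$, that is, $R_1\subset K_1\otimes V$. Comparing codimensions and using $P\subset K_1^\perp$, we obtain

$$\kappa_1\le\rho/p,\qquad\dim P\le m+s+\kappa_1.\tag{4.9}$$

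*Step 4: Kneser's theorem.* Apply Lemma 3 to $K_0$. The space $P$ is the direct sum of its restrictions to the $n$ blocks. Since $K_0$ contains the evaluations of all linear functionals, $P$ contains the evaluations of all homogeneous quadratic functions on $V$. These take arbitrary values on any three points of $Z$. A block with at least three points therefore contributes at least three to $\dim P$. A block with two points cannot occur, because $P$ would contain the indicator of each point and the block would split.

Let $Z_1$ be the union of the singleton blocks, and let $n_1=|Z_1|$. We have shown that $n\le n_1+(\dim P-n_1)/3$, so Lemma 3 gives

$$3\dim K_0\le2\dim P+n_1.\tag{4.10}$$

The indicator of each point of $Z_1$ lies in $P$, so every element of $K_1$ vanishes on $Z_1$. Since the $a_j^2$ are independent, an element of $K$ is determined by its coordinates at the $b_i$. As $\dim K_1=l-s-\kappa_1$, at most $s+\kappa_1$ of the $b_i$ lie in $Z_1$.

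The restriction of $K$ to $Z_1$ has dimension at most $\kappa_1$ and contains the evaluations of all linear functionals. So $Z_1$ spans a space of dimension at most $\kappa_1$, and $\kappa_1<p$ by (4.2), (4.5) and (4.9). By (G2), at most $\kappa_1$ of the $a_j$ lie in $Z_1$. Thus $n_1\le s+2\kappa_1$.

Substitute this bound, (4.9) and $\dim K_0=l-s-\kappa_0$ into (4.10). Using $s\le t/16$ and (4.8), we get

$$3l-2m\le6s+3\kappa_0+4\kappa_1\le\frac{3t}8+\frac{3\rho}8+\frac{4\rho}p\le\frac{t+\rho}2.$$

By (4.5), this implies $m\le(l-m)(p-6)\le p-6$, contrary to $m>p$. ∎

### 4.3. Proofs of Theorems 1 and 2

Theorem 2(ii) follows from (G2) and Lemma 4 with $r=1$. Condition (Q) also holds when $A$ has full column rank, because the rank of $\sum_jc_j\alpha_j\alpha_j'$ is then the number of nonzero $c_j$. Since (III) implies (III′), there remain three cases in which identifiability must be proved:

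1. Assumption (III′) holds and $p\ge30$.
2. $A$ has full column rank.
3. Condition (Q) holds and no ridge function is cubic.

In all three, (I), (II) and (Q) are available.

Given (2.1), let $\mathcal A=\{\alpha_1,\ldots,\alpha_M\}$. Let $\mathcal B$ be the set of $\beta_i$ outside $\mathcal A$, and let $\mathcal A^-$ be the set of $\alpha_j$ that do not occur among the $\beta_i$. Since $L\le M$, we have $|\mathcal B|\le|\mathcal A^-|$.

For $z\in\mathcal A\cup\mathcal B$, let $\phi_z$ be the ridge function attached to $z$ in (1.1) minus the one attached to $z$ in (2.1), an absent function being zero. Then $\sum_z\phi_z(z'\mathbf x)$ is affine, and each $\phi_z$ is a polynomial by Lemma 1. In particular, $h_j$ is a polynomial whenever $\alpha_j\in\mathcal A^-$.

For $d\ge2$, let $\mathcal A_d$ and $\mathcal B_d$ consist of the members of $\mathcal A$ and $\mathcal B$ for which $\phi_z$ has degree at least $d$. Choose $\mathbf x_0\in\Omega$ such that $c_z=\phi_z^{(d)}(z'\mathbf x_0)\ne0$ for all these $z$. The terms of degree $d$ in the Taylor expansion at $\mathbf x_0$ give

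$$\sum_{z\in\mathcal A_d\cup\mathcal B_d}c_zz^d=0.\tag{4.11}$$

If $\mathcal B$ is empty, (Q) and (4.11) with $d=2$ show that every $\phi_z$ is affine. Then $\mathcal A^-$ is empty by (I), and (a) and (b) follow. It remains to rule out a nonempty $\mathcal B$.

Take $d=3$ in cases 1 and 2, and $d=4$ in case 3. Every member of $\mathcal A^-$ lies in $\mathcal A_d$, except possibly the index of the quadratic ridge function. Hence

$$|\mathcal B|\le|\mathcal A^-|\le|\mathcal A_d|+1.\tag{4.12}$$

We claim that the powers $a^{d-2}$, $a\in\mathcal A_d$, are linearly independent. This is immediate in cases 2 and 3. In case 1, put $m=|\mathcal A_3|$ and $l=|\mathcal B_3|$. Then $l\le m+1$ by (4.12), and $l\le|\mathcal A^-|\le(p-30)^2/6$. Moreover,

$$\frac6p(N-m-lp)\ge(p+1)(p+2)-3(p-1)-(p-30)^2=60p-895>0.$$

Proposition 2, applied to (4.11), gives $m\le p$. The claim now follows from (G2).

By the claim, for each $a\in\mathcal A_d$ there is a homogeneous polynomial $\psi$ of degree $d-2$ that equals one at $a$ and vanishes on the rest of $\mathcal A_d$. The differential operator $\psi(\nabla)$ sends $z^d$ to $(d!/2)\psi(z)z^2$. Applying it to (4.11) gives

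$$\operatorname{span}\{a^2:a\in\mathcal A_d\}\subset\operatorname{span}\{b^2:b\in\mathcal B\}.\tag{4.13}$$

Fix $b_0\in\mathcal B$. By (Q), $b_0^2$ is not in the span of the $\alpha_j^2$, so the right side of (4.13) has dimension at least $|\mathcal A_d|+1$. Equality therefore holds throughout (4.12). It follows that the right side of (4.13) is spanned by the left side and $b_0^2$. It also follows that there is a quadratic ridge function, say $h_1$, with $\alpha_1\in\mathcal A^-\setminus\mathcal A_d$.

Since $\alpha_1\in\mathcal A_2$, relation (4.11) in degree two now gives

$$\alpha_1^2\in\operatorname{span}\{\alpha_2^2,\ldots,\alpha_M^2,b_0^2\}.$$

The $\alpha_j^2$ are independent, so the coefficient of $b_0^2$ is nonzero. This places $b_0^2$ in their span and contradicts (Q). Identifiability is proved in all three cases.

For necessity in Theorem 2(i), suppose first that $\sum_jc_j\alpha_j\alpha_j'=0$ with some $c_j\ne0$. Then the ridge functions $e^u$ and $e^u+c_ju^2$ give the same $f$. Suppose next that $\sum_jc_j\alpha_j\alpha_j'=bb'$ for a normalized $b\notin\mathcal A$, with $c_1\ne0$ after relabeling. Taking $h_1(u)=c_1u^2$ and $h_j(u)=e^u+c_ju^2$ for $j>1$ gives

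$$\sum_jh_j(\alpha_j'\mathbf x)=(b'\mathbf x)^2+\sum_{j>1}e^{\alpha_j'\mathbf x}.$$

In both situations the model is not identifiable. ∎

### 4.4. Proof of Theorem 3

Use the notation of Section 4.3. Now $\sum_z\phi_z(z'\mathbf x)$ has degree at most two, so Lemma 1 applies and (4.11) holds with $d=3$. By assumption, $\mathcal A^-\subset\mathcal A_3$, and hence $|\mathcal B|\le\min(k,|\mathcal A_3|)$. Proposition 2 and (G2) show that $\mathcal A_3$ is linearly independent, which gives (4.13).

Since $|\mathcal B|\le|\mathcal A_3|$, the two spaces in (4.13) are equal. A rank-one combination of squares of independent vectors is a multiple of one of those squares. Thus $\mathcal B$ is empty, and then so are $\mathcal A_3$ and $\mathcal A^-$. The indices therefore agree, and every $\phi_z$ has degree at most two. ∎
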